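# Posterior Sampling for Continuous Control with Non-Gaussian Noise: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Ming (2021) implement posterior sampling for reinforcement learning (PSRL) with Bayesian linear regression. For Gaussian noise, they give a Bayesian regret bound polynomial in the dimensions and the episode length $H$. We show that no polynomial bound holds for this algorithm under any other sub-Gaussian noise law, even with the correct prior and noise variance, bounded features, known rewards and exact planning.

For scalar systems with a known nominal model, we determine how long the failure can last. Suppose the features have dimension $d$ and total energy $\Lambda$, and the noise is smooth and sub-Gaussian with unit variance and Fisher information $\mathcal I>1$. Then the regret can stay linear for
$$\Lambda^{(d-1)(1-1/\mathcal I)/2+o(1)}$$
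episodes, and no longer. Inflating the posterior covariance by a factor $\nu$ divides this exponent by exactly $\nu$.

## 1. Introduction

In PSRL, an agent draws a model from its posterior before each episode and follows a policy that is optimal for the draw. In continuous control, the posterior is commonly computed by Bayesian linear regression (BLR) on a feature vector. This computation uses only the variance of the noise, so it can be run under any noise law.

**Bayesian Regret with Exact Posteriors.** Fan and Ming (2021) state a bound of $\tilde O(H^{3/2}d\sqrt T)$ over $T$ steps. Their theorem assumes Gaussian noise, but the smoothing lemma behind its polynomial dependence on $H$ is formulated for all symmetric noise. Flynn et al. (2026) obtain $\tilde O(H\sqrt{\gamma_TT})$, where $\gamma_T$ is an information gain, again for Gaussian noise. Osband and Van Roy (2014) allow sub-Gaussian noise, and Goo and Hong (2026) obtain minimax rates in tabular and linear mixture models. These two analyses require samples from the exact posterior.

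**Lower Bounds with Inexact Posteriors.** Phan et al. (2019) show that approximate posteriors can cause linear regret in bandits. The closest result to ours is that of Hamidi and Bayati (2020). They show that linear Thompson sampling can have linear regret for $e^{\Omega(d)}$ rounds when the prior or the noise variance is wrong. Their construction needs this mismatch, and it obtains long failures by increasing the dimension.

**Least Squares under Feedback.** Adaptive regressors can make least squares inconsistent at particular parameters (Lai and Wei, 1982; Nassiri-Toussi and Ren, 1994). Explosive systems with repeated eigenvalues are one example (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Under Gaussian noise, regularized least squares is a posterior mean, which confines such behavior to a null set of parameters (Sternby, 1977; Rootzén and Sternby, 1984). A null set does not affect Bayesian regret.

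This leaves a question about the algorithm as it is actually run: *if the prior and the noise variance are correct, how much can the shape of the noise cost?*

**Our Results.** The answer is governed by
$$\alpha^*=\frac{d-1}{2}\Big(1-\frac1{\mathcal I}\Big).$$
Here $1/\mathcal I$ is the classical efficiency of least squares. For $d\ge2$, the exponent vanishes only for Gaussian noise.

**First**, for every non-Gaussian noise law we construct scalar systems with a known nominal model and features of norm at most $B$, on which the Bayesian regret is linear for about $(HB^2)^{\alpha^*}$ episodes (Theorem 1). Features of size $e^{cH}$ give a failure time exponential in $H$ already for $d=2$.

**Second**, we remove the nominal model by adding polynomially many state coordinates. This rules out every polynomial bound in the zero-mean feature model of Fan and Ming (Theorem 2).

**Third**, we prove an upper bound for smooth sub-Gaussian noise (Theorem 3). It shows that $\alpha^*$ is the exact exponent for scalar systems in terms of the total feature energy (Corollary 1).

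## 2. Preliminaries

### 2.1 Problem Formulation

There are $K$ episodes of $H$ transitions each, and $T=KH$. Each episode starts from the same known state. States lie in $\mathbb R^{d_s}$ and evolve as
$$s_{h+1}=f_0(s_h,a_h)+W^*\phi(s_h,a_h)+\epsilon_h .$$
The nominal model $f_0$, the features $\phi\in\mathbb R^d$ and the reward $r(s,a)\in[0,1]$ are known measurable functions. The analysis of Fan and Ming has $f_0=0$, and their implementation has $f_0(s,a)=s$.

The rows of $W^*$ are independent $\mathcal N(0,I)$ vectors. All noise coordinates are i.i.d. with mean zero and variance one, independently of $W^*$. Other nondegenerate prior covariances and noise variances reduce to this case by rescaling. We write $w$ for the first row of a matrix $W$, viewed as a column vector, and $\|x\|_A^2=x^\top Ax$.

Let $V^W_\mu\in[0,H]$ be the value of policy $\mu$ under weights $W$ and the true noise law. Let $\mu_W$ be a deterministic optimal policy, chosen measurably in $W$. Such a choice exists for finite action sets, and we assume it otherwise.

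With sums running over all transitions $(s,a,s')$ before episode $k$, put
$$A_k=I+\sum\phi\phi^\top,\qquad \hat W_k=\Big(\sum(s'-f_0)\phi^\top\Big)A_k^{-1}.$$
**BLR-PSRL with inflation $\nu\ge1$** draws a matrix $Z_k$ of independent standard normals, sets
$$W_k=\hat W_k+\sqrt\nu\,Z_kA_k^{-1/2},$$
and plays $\mu_{W_k}$. The case $\nu=1$ is the algorithm analyzed by Fan and Ming, with known rewards. Inflation is the usual safeguard in frequentist analyses (Agrawal and Goyal, 2013). We study
$$\mathrm{BayesRegret}(T)=\sum_{k=1}^K\mathbb E\big[V^{W^*}_{\mu_{W^*}}-V^{W^*}_{\mu_{W_k}}\big].$$
The *energy* $\mathcal E_k$ is the sum of $\|\phi\|^2$ over the first $k$ episodes.

### 2.2 Noise Assumptions

Following Huber (1981, Chapter 4), the Fisher information of a noise coordinate $\epsilon$ is
$$\mathcal I=\sup\Big\{\frac{(\mathbb Eg'(\epsilon))^2}{\mathbb Eg(\epsilon)^2}:\ g\in C_c^1(\mathbb R),\ \mathbb Eg(\epsilon)^2>0\Big\}.$$
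It equals $\int p'^2/p$ if $\epsilon$ has an absolutely continuous density $p$, and it is infinite otherwise. The Cramér–Rao inequality gives $\mathcal I\ge1$, with equality only for the Gaussian law. We put $\kappa=1-1/\mathcal I$, so that $\alpha^*=(d-1)\kappa/2$. Uniform and Rademacher noise have $\kappa=1$.

We call the noise *regular* if it is sub-Gaussian and has a density $e^{-U}$ with $U\in C^2$ and $|U''|\le L$ for some $L\ge1$. A finite mixture of Gaussians with a common variance is regular. Only the upper bound needs regularity.

## 3. Bayesian Regret Lower Bound

The hard system offers a choice between idling and probing. Probing is better for nearly all weights. However, the data from one probe convince BLR of the opposite, and idling provides no further data.

Throughout this section the noise is non-Gaussian, $d\ge2$, and $0<\alpha<\alpha^*$.

### 3.1 Predicting the Noise from Residuals

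Consider $n$ noisy measurements of one unknown number. Under non-Gaussian noise, their differences carry information about the error of their mean.

**Lemma 1.** *Let $0<\kappa_0<\kappa$. There are a Lipschitz function $G$, a number $\theta\in(0,1)$, an integer $n_*$ and constants $c_n$ with the following property. For $n\ge n_*$, put $n_0=\lceil\theta n\rceil$ and*
$$\xi(y_1,\dots,y_n)=\frac1{\sqrt n}\sum_{l>n_0}G\Big(y_l-\frac1{n_0}\sum_{l'\le n_0}y_{l'}\Big)-c_n .$$
*For i.i.d. noise variables, let $\xi=\xi(\epsilon_1,\dots,\epsilon_n)$ and $\zeta=n^{-1/2}\sum_l\epsilon_l$. Then*
$$\mathbb E\xi=0,\qquad \mathbb E[2\xi\zeta-\xi^2]\ge\kappa_0,$$
*and the variables $\xi^2$ and $\zeta^2$ are uniformly integrable over $n\ge n_*$.*

The proof is in Appendix A. Note that $\xi$ is unchanged when a constant is added to all its arguments.

**Remark.** The idea behind Lemma 1 is classical. Kagan, Linnik and Rao (1965) characterize the Gaussian law by the impossibility of such a prediction. Port and Stone (1974) identify the efficiency of the best equivariant location estimator. We use this particular statistic because it can be computed from two running sums.

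### 3.2 A Probe That Misleads Bayesian Linear Regression

Write $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^d$. Since $(1-\lambda^{-2})/\log\lambda^2\to1$ as $\lambda\downarrow1$, we can fix $\kappa_0<\kappa$ and $\lambda>1$ such that
$$\frac{m\kappa_0\gamma}{\log\lambda^2}>2\alpha,\qquad\text{where }\gamma=1-\lambda^{-2}.\tag{1}$$

Given $H$ and $B\ge1$, put $S=HB^2$. Let $J$ be the largest integer with $\lambda^{2J}\le S/(\log S)^2$, and set
$$n=\Big\lfloor\frac H{3mJ}\Big\rfloor,\qquad b=J^{1/4}.$$
Then $J\sim\log S/\log\lambda^2$. Hence there is $c>0$ such that, for all large $H$ and all $1\le B\le e^{cH}$,
$$n\ge n_*,\qquad \lambda^{2J}\le\frac{S}{48mJ}\le\frac{nB^2}8.\tag{2}$$
All asymptotic notation in this section refers to $H\to\infty$, uniformly over this range of $B$. Constants may depend on the noise, $d$ and $\alpha$.

A measurement at $x$ returns $x^\top w^*+\epsilon$. The *ideal probe* runs blocks $j=1,\dots,J$ for each $i=1,\dots,m$ in turn. Block $(i,j)$ makes $n$ measurements at
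$$x_{ij}=\frac{\lambda^j}{\sqrt n}\Big(e_i-\frac{q_{ij}}b\,e_0\Big),\qquad q_{i1}=0,\qquad q_{i,j+1}=q_{ij}+\gamma\lambda^{-j}\xi_{ij}.\tag{3}$$
Here $\xi_{ij}$ is the statistic of Lemma 1 applied to that block. The probe then makes one *test* measurement at $e_0/2$, and uses the zero feature for the remaining steps.

By shift invariance, $\xi_{ij}$ depends only on the noise in its block. Let $\zeta_{ij}$ be the sum of that noise divided by $\sqrt n$. The pairs $(\xi_{ij},\zeta_{ij})$ are then i.i.d.

Let $X$ be the $H\times d$ design matrix and $\varepsilon\in\mathbb R^H$ the noise vector. The ridge objective is
$$F(w)=\|\varepsilon-X(w-w^*)\|^2+\|w\|^2 .$$
The slab $\mathcal B=\{w:|w_0|\le4\sqrt b\}$ contains $w^*$ with probability $1-o(1)$.

**Lemma 2.** $\ \min_{\mathcal B}F-\min_{\mathbb R^d}F\ge\gamma\kappa_0mJ-o_P(J)$.

*Proof.* We first exhibit a point with a small objective. Put
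$$u=be_0+\sum_iq_{i,J+1}e_i,\qquad v_{ij}=\sqrt n\,x_{ij}^\top u=\gamma\sum_{l=j}^J\lambda^{j-l}\xi_{il},\qquad v_{i,J+1}=0.$$
Summing geometric series gives $\max_{i,j}|q_{ij}|=O_P(1)$ and $\mathbb Ev_{ij}^2=O(1)$. The test measurement and the ridge penalty contribute $O_P(b^2)=o_P(J)$, so
$$F(w^*+u)=\|\varepsilon\|^2-\sum_{i,j}(2v_{ij}\zeta_{ij}-v_{ij}^2)+o_P(J).\tag{4}$$

We have $v_{ij}=\gamma\xi_{ij}+\lambda^{-1}v_{i,j+1}$. Square this identity, sum it, and use $\sum v_{i,j+1}^2\le\sum v_{ij}^2$ together with $\gamma=1-\lambda^{-2}$. This gives
$$\sum v_{ij}^2\le\gamma\sum\xi_{ij}^2+\frac2\lambda\sum\xi_{ij}v_{i,j+1}.$$
Consequently,
$$\sum(2v_{ij}\zeta_{ij}-v_{ij}^2)\ge\gamma\sum(2\xi_{ij}\zeta_{ij}-\xi_{ij}^2)+\frac2\lambda\sum(\zeta_{ij}-\xi_{ij})v_{i,j+1}.$$

By Lemma 1 and the weak law for uniformly integrable arrays, the first term on the right is at least $\gamma\kappa_0mJ-o_P(J)$. Since $v_{i,j+1}$ depends only on later blocks, the summands of the second term are centered and orthogonal, with bounded variances. That term is therefore $O_P(\sqrt J)$. By (4),
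$$\min F\le\|\varepsilon\|^2-\gamma\kappa_0mJ+o_P(J).\tag{5}$$

Next we bound $F$ from below on $\mathcal B$. Columns $1,\dots,m$ of $X$ are deterministic. If $P$ is the orthogonal projection onto their span, then $\mathbb E\|P\varepsilon\|^2=m$.

Every $w\in\mathcal B$ can be written as $w^*+tu+u'$, where $u'_0=0$ and $|t|\le(4\sqrt b+|w_0^*|)/b=o_P(1)$. Since $(I-P)Xu'=0$,
$$F(w)\ge\|(I-P)(\varepsilon-tXu)\|^2\ge\|\varepsilon\|^2-\|P\varepsilon\|^2-2|t|\big(|\varepsilon^\top Xu|+\|P\varepsilon\|\,\|Xu\|\big).$$
The second-moment bounds on $v_{ij}$ and $\zeta_{ij}$ give $\|Xu\|^2=O_P(J)$ and $|\varepsilon^\top Xu|=O_P(J)$. Thus $\min_{\mathcal B}F\ge\|\varepsilon\|^2-o_P(J)$, and the lemma follows from (5). ∎

**Remark.** The backward autoregression $v_{ij}$ is the mechanism behind the inconsistency found by Phillips and Magdalinos (2013). Here it is driven by shift-invariant statistics, so it needs no special value of $w^*$.

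### 3.3 Running the Probe with Finite Memory

We turn the probe into a finite *machine*. Each node $z$ has a feature $x(z)$, a reward, and a successor $\mathrm{next}(z,y)$ that depends on the measurement $y$ made at $x(z)$.

- **Probing nodes** have reward $0$. They store the step number, the current $q_{ij}$, and the two running sums in Lemma 1. After each update, the three real registers are rounded to the nearest multiple of $\eta=S^{-3}$ in their range. The range is $[-b,b]$ for $q_{ij}$ and $[-S^2,S^2]$ for the sums. Features are given by (3).
- **The test node** is reached at step $mJn+1$. It has feature $e_0/2$ and reward $0$. It leads to *win* if $|y|\le\sqrt b$, and to *lose* otherwise.
- **Win, lose and idle** are absorbing nodes with feature $0$. Their rewards are $1$, $0$ and $1/4$, respectively.

For large $H$ there are $N\le S^{15}$ nodes. By (2), all features have norm at most $B/2$.

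For use in Section 3.6, we allow each feature except that of idle to be *stretched*, meaning lengthened by at most $\eta$. A zero feature is stretched along $e_0$. All features still have norm at most $B$.

Run the machine for $H$ steps from the first probing node, using the noise $\varepsilon$. Let $X'$ be its design, let $A=I+X'^\top X'$, and let $\hat w$ be the BLR mean.

**Lemma 3.** *Uniformly over the choice of stretching, with probability $1-o(1)$,*
$$\min_{w\in\mathcal B}\|w-\hat w\|_A^2\ge2\alpha\log S.\tag{6}$$

*Proof.* We compare the machine with the ideal probe on the same noise. The running sums are uniformly $O_P(HB)$, so with probability $1-o(1)$ they never reach the ends of their range.

Within a block, the measurements equal the noise plus a common constant, up to errors of at most $\eta\|w^*\|$. Shift invariance and the Lipschitz property of $G$ show that the computed statistic differs from $\xi_{ij}$ by $O(\sqrt n\,\eta(1+\|w^*\|))$. This error does not depend on errors in earlier blocks.

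The stored $q_{ij}$ therefore stays within $O(H\eta(1+\|w^*\|))$ of its ideal value, as long as it does not reach the ends of its range. The ideal values are uniformly $O_P(1)$ and $b\to\infty$, so with probability $1-o(1)$ it never does. Hence
$$\|X'-X\|_F=O_P(BH^{3/2}\eta)=o_P(1/H).$$

Define $F'$ like $F$, with $X'$ in place of $X$. When $\|X'-X\|_F\le1/H$, every $w$ satisfies
$$\big|\sqrt{F'(w)}-\sqrt{F(w)}\big|\le\frac{\|w-w^*\|}H\le\frac{\sqrt{F(w)}+\|w^*\|}H .$$
When $w^*\in\mathcal B$, both minima in Lemma 2 are at most $F(w^*)=O_P(H)$. Replacing $F$ by $F'$ thus changes each of them by $O_P(1)$.

Finally, $F'(w)-\min F'=\|w-\hat w\|_A^2$. So (6) follows from Lemma 2 and the strict inequality (1). ∎

### 3.4 Connecting the Probe with Regret

An MDP with actions $\{0,1\}$ *encodes* the machine if it is built as follows. There are disjoint cells $\mathcal C_z\subset\mathbb R^{d_s}$, one for each node, and a real-valued readout $y(s)$. The initial state is $0$ and lies in no cell.

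At a state $s\in\mathcal C_z$, the *active node* is $\mathrm{next}(z,y(s))$, whatever the action. At a state in no cell, action $0$ activates idle and action $1$ activates the first probing node. The feature and reward are those of the active node, and $f_0$ depends only on that node.

We require that, if $z$ is active and the next state $s'$ lands in $\mathcal C_z$, then $y(s')=w^\top x(z)+\epsilon$. Here $\epsilon$ is the first noise coordinate. Landing outside $\mathcal C_z$ is a *fault*. Let $\mathrm{err}(W)$ be the largest fault probability of any node under weights $W$.

Let $(\hat W,A)$ be the BLR statistics of all $d_s$ outputs on the design $X'$ of Section 3.3, and put $\tilde W_k=\hat W+\sqrt\nu Z_kA^{-1/2}$.

**Lemma 4.** *Fix $\delta\in(0,1/2]$ and let $H$ be large. Suppose that $2\le K\le\delta S^{\alpha/\nu}$, and that an MDP encodes the machine with*
$$\mathbb E\,\mathrm{err}(W^*)\le\frac1{KH^2},\qquad\mathbb E\,\mathrm{err}(\tilde W_1)\le\frac1{KH^2}.\tag{7}$$
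*Then $\mathrm{BayesRegret}(T)\ge T/20$ and $\mathbb P(\mathcal E_K>S)\le\delta$.*

*Proof.* Draw all noise in advance. Reserve one noise sequence for the first episode that starts with action $1$, and use that sequence to define $X'$, $\hat W$ and $A$. Any other episode $k$ uses the $k$th of $K$ further independent sequences. This preserves the law of the interaction, because a sequence is selected before any of it is seen.

Consider four events.

1. There is no fault when probing on the reserved sequence, or when idling on any of the other $K$ sequences.
2. The bound $H\,\mathrm{err}(W)\le1/100$ holds for each $W\in\{W^*,\tilde W_1,\dots,\tilde W_K\}$.
3. Inequality (6) holds, and $|w_0^*|\le\sqrt b/2$.
4. None of the first rows $\tilde w_1,\dots,\tilde w_K$ lies in $\mathcal B$.

By (7), a union bound and Markov's inequality, the first two events fail with probability $O(1/H)$. The third fails with probability $o(1)$.

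Under (6), the convex set $\mathcal B$ lies in a half-space at $A$-distance at least $\sqrt{2\alpha\log S}$ from $\hat w$. The Gaussian tail bound shows that each $\tilde w_k$ then lies in $\mathcal B$ with conditional probability at most $\frac12S^{-\alpha/\nu}$. All four events therefore hold with probability at least $1-\delta/2-o(1)\ge1-\delta$. We work on their intersection.

Under weights $W$, the value of any policy is within $H^2\,\mathrm{err}(W)$ of the fault-free machine value of its first action. The test feature is $te_0$ for some $t\in[1/2,1]$, and a win earns between $H/2$ and $H$. Chebyshev's inequality for the test noise gives the following bounds.

| Weights | Value with first action $1$ | Value with first action $0$ |
|---|---|---|
| $\tilde W_k$ | at most $H/b+H/100$ | at least $H/4-H/100$ |
| $W^*$ | at least $(1-4/b)H/2-H/100$ | at most $H/4+H/100$ |

For large $H$, every $\tilde W_k$ strictly prefers action $0$, while that action has true regret at least $H/5$.

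Fault-free idle episodes have zero features and leave the BLR statistics unchanged. By induction, after its first probe the algorithm samples exactly $\tilde W_k$ in episode $k$ and idles. It thus probes at most once, so $\mathcal E_K\le HB^2=S$. Regret is nonnegative on every outcome, and hence
$$\mathrm{BayesRegret}(T)\ge(1-\delta)(K-1)H/5\ge T/20.\qquad∎$$

### 3.5 Regret with a Scalar State

**Theorem 1.** *Let the noise be any non-Gaussian law with mean zero and variance one. Let $d\ge2$, $0<\alpha<\alpha^*$ and $0<\delta\le1/2$. There are $c>0$ and $H_0$ with the following property. For all $H\ge H_0$ and $1\le B\le e^{cH}$, there is an MDP with $d_s=1$, two actions and $\|\phi\|\le B$ on which BLR-PSRL satisfies*
$$\mathrm{BayesRegret}(T)\ge T/20,\qquad\mathbb P(\mathcal E_K>HB^2)\le\delta,$$
*for every $\nu\ge1$ and every $2\le K\le\delta(HB^2)^{\alpha/\nu}$.*

*Proof.* Number the nodes $1,\dots,N$. For a spacing $R>0$, let $\mathcal C_z=\{s:|s-Rz|<R/2\}$, with readout $y(s)=s-Rz$ on $\mathcal C_z$. Set $f_0=Rz$ when node $z$ is active. This encodes the machine, and Markov's inequality gives
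$$\mathrm{err}(w)\le4(B^2\|w\|^2+1)/R^2 .$$

Since $\|\hat w\|^2\le F'(\hat w)\le F'(w^*)$, we have $\mathbb E\|\tilde w_1\|^2\le H+d+\nu d$, whatever $R$ is. The conditions on $K$ force $K\le S^\alpha$ and $\nu\le\alpha\log S$. A single sufficiently large $R$ therefore gives (7) for all admissible $K$ and $\nu$. Apply Lemma 4. ∎

**Remark.** The failure is typical under the prior, and it does not rely on heavy tails. The theorem covers uniform noise and symmetric two-component Gaussian mixtures, which obey the Gaussian bound $\mathbb Ee^{t\epsilon}\le e^{t^2/2}$. The control problem itself is easy: an agent that ignores all data and always probes has Bayesian regret $o(1)\cdot T$.

### 3.6 Extension to Zero Prior Mean

The nominal model in Theorem 1 serves as memory. We now store that memory in the norm of the state instead.

**Theorem 2.** *Let the noise be sub-Gaussian and non-Gaussian, and let $d\ge2$ and $0<\alpha<\alpha^*$. For all large $H$ there is an MDP with $f_0=0$, two actions, $\|\phi\|\le1$ and $d_s\le H^{44}$ on which BLR-PSRL with $\nu=1$ satisfies*
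$$\mathrm{BayesRegret}(T)\ge T/20\qquad\text{for all }2\le K\le H^\alpha/2.$$
*Consequently, for this noise law there is no constant $C$ such that $\mathrm{BayesRegret}(T)\le C(d_sdH)^CT^{1-1/C}$ for all MDPs with $f_0=0$ and $\|\phi\|\le1$.*

*Proof.* Take $B=1$, so that $N\le H^{15}$ and $\eta=H^{-3}$. Put $\sigma=H^{-21}$ and $d_s=H^{43}+1$.

Each interval $(\|x(z)\|^2,\|x(z)\|^2+N\sigma]$ contains $N$ positive multiples of $\sigma$. We can therefore stretch the non-idle features so that their squared norms are distinct positive multiples of $\sigma$. Each length grows by at most $\sqrt{N\sigma}\le\eta$.

Let $y(s)$ be the first coordinate of $s$. With the stretched features, define
$$\mathcal C_z=\Big\{s:\ \Big|\frac1{d_s-1}\sum_{j\ge2}s_j^2-1-\|x(z)\|^2\Big|<\frac\sigma2\Big\}.$$
These cells are disjoint and do not contain $0$. They encode the machine with $f_0=0$.

It remains to check (7). The design $X'$ depends only on the first row of $W^*$ and on the first noise coordinate. Given $X'$, the other rows of $\tilde W_1$ are i.i.d. copies of
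$$A^{-1}X'^\top(X'g+\varepsilon')+A^{-1/2}g',$$
where $g,g'$ are standard normal vectors, $\varepsilon'$ is a noise vector, and all three are independent. Their covariance is
$$A^{-1}\big((A-I)^2+(A-I)\big)A^{-1}+A^{-1}=I.$$

Fix a node $z$, and let $W$ be $W^*$ or $\tilde W_1$. Given $X'$, and with fresh noise $\epsilon$, coordinates $2,\dots,d_s$ of $Wx(z)+\epsilon$ are i.i.d. and centered, with variance $1+\|x(z)\|^2\le2$. Each is a linear combination of independent Gaussian and noise variables whose squared coefficients sum to this variance. They are thus sub-Gaussian with a constant that depends only on the noise.

Bernstein's inequality for their squares bounds the fault probability of $z$, averaged over $W$, by $2e^{-c'(d_s-1)\sigma^2}=2e^{-c'H}$. Summing over nodes gives
$$\mathbb E\,\mathrm{err}(W)\le2H^{15}e^{-c'H}.$$
This implies (7) for $K\le H^\alpha$ and large $H$. Lemma 4 with $\delta=1/2$ proves the first claim.

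For the second claim, fix $d$ and $\alpha$ with $61C^2<\alpha<\alpha^*$. Take $K=\lfloor H^\alpha/2\rfloor$ and let $H\to\infty$. ∎

## 4. A Matching Upper Bound

In this section $d_s=1$, the noise is regular, and $f_0$, $\phi$ and $r$ are arbitrary. Let $\mathcal H_k$ be the history before episode $k$.

### 4.1 Comparing the Exact and Gaussian Posteriors

Write $x_t$ for the features and $y_t=s'-f_0$ for the targets of past transitions. The exact posterior density is
$$p_k(w)\propto\exp\Big(-\tfrac12\|w\|^2-\sum_tU(y_t-w^\top x_t)\Big).$$
Its negative logarithm has Hessian at most $LA_k$. Hence, for all $w,v\in\mathbb R^d$,
$$p_k(w+v)\ge p_k(w)\exp\big(v^\top\nabla\log p_k(w)-\tfrac L2\|v\|_{A_k}^2\big).$$

Integrating over $v$ gives
$$p_k(w)\le(L/2\pi)^{d/2}\sqrt{\det A_k}.\tag{8}$$
Integrating over $w$ gives $\mathbb E[e^{v^\top\nabla\log p_k(w^*)}\mid\mathcal H_k]\le e^{L\|v\|_{A_k}^2/2}$. Comparing second-order terms at $v=0$ yields
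$$\mathbb E\|\nabla\log p_k(w^*)\|_{A_k^{-1}}^2\le Ld.\tag{9}$$

**Lemma 5.** *For $\alpha>\alpha^*$ and $\delta\in(0,1)$ there is a constant $C_0>0$, depending only on the noise, $d$, $\alpha$ and $\delta$, such that for all $k$ and $\Lambda\ge3$,*
$$\mathbb P\big(\mathcal E_{k-1}\le\Lambda\ \text{ and }\ \|\hat w_k-w^*\|_{A_k}^2>2\alpha\log\Lambda+C_0\big)\le\delta.$$

*Proof.* Put $\chi_t=\epsilon_t-U'(\epsilon_t)/\mathcal I$. We have $\mathbb EU'(\epsilon)^2=\mathcal I$, and integration by parts gives $\mathbb EU'(\epsilon)=0$ and $\mathbb E[\epsilon U'(\epsilon)]=1$. So $\chi_t$ has mean zero and variance $\kappa$. It is sub-Gaussian because $U'$ is Lipschitz.

With $M=\sum_tx_t\chi_t$, direct substitution gives
$$A_k(\hat w_k-w^*)=M+\mathcal I^{-1}\nabla\log p_k(w^*)-\kappa w^*.\tag{10}$$
By (9), $A_k\succeq I$ and Markov's inequality, the last two terms have $A_k^{-1}$-norm bounded by a constant, with probability at least $1-\delta/2$.

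To bound $M$ we use the least squares recursion of Lai and Wei (1982). Fix $\ell>0$ and $\kappa'>\kappa$, and define
$$\Sigma_t=\ell I+\sum_{i\le t}x_ix_i^\top,\qquad M_t=\sum_{i\le t}x_i\chi_i,\qquad Q_t=\|M_t\|^2_{\Sigma_t^{-1}}.$$
The quantities $u_t=x_t^\top\Sigma_t^{-1}x_t\in[0,1)$ and $g_t=x_t^\top\Sigma_{t-1}^{-1}M_{t-1}$ are determined before $\epsilon_t$ is drawn. The Sherman–Morrison formula and the matrix determinant lemma give
$$Q_t-Q_{t-1}=u_t\chi_t^2+(1-u_t)(2g_t\chi_t-g_t^2),\qquad\sum_{i\le t}u_i\le\log\det(\Sigma_t/\ell).$$

Choose a small $\vartheta>0$, depending only on the noise and $\kappa'$. Then, for all $u\in[0,1]$ and $g\in\mathbb R$,
$$\mathbb Ee^{2\vartheta u\chi^2}\le\big(\mathbb Ee^{2\vartheta\chi^2}\big)^u\le e^{2\vartheta\kappa'u},\qquad\mathbb Ee^{2\vartheta(1-u)(2g\chi-g^2)}\le1 .$$
The first bound uses Jensen's inequality and $\mathbb E\chi^2<\kappa'$. The second uses sub-Gaussianity.

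By Cauchy–Schwarz, $\exp\big(\vartheta(Q_t-\kappa'\sum_{i\le t}u_i)\big)$ is a supermartingale. Take $t=(k-1)H$. For any $\delta'>0$, with probability at least $1-\delta'$,
$$Q_t\le\kappa'\log\det(\Sigma_t/\ell)+\vartheta^{-1}\log(1/\delta').\tag{11}$$

Now choose $\kappa'$ and $\theta\in(0,1)$ with $(1+\theta)\kappa'(d-1)<2\alpha$. Apply (11) to each $\ell=\theta2^j$ with $0\le j\le\log_2(1+\Lambda)$, dividing a failure probability of $\delta/2$ equally among them.

If $\mathcal E_{k-1}\le\Lambda$, one of these values of $j$ satisfies $2^j\le\lambda_{\min}(A_k)<2^{j+1}$. For that value,
$$\Sigma_t\preceq(1+\theta)A_k,\qquad\det(\Sigma_t/\ell)\le(1+2/\theta)(1+\Lambda/\theta)^{d-1}.$$
Therefore
$$\|M\|^2_{A_k^{-1}}\le(1+\theta)\kappa'(d-1)\log\Lambda+O(1+\log\log\Lambda).$$
Apply the triangle inequality in (10). The strict gap between $(1+\theta)\kappa'(d-1)$ and $2\alpha$ absorbs the lower-order terms, up to a constant $C_0$. ∎

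**Remark.** Identity (10) explains the exponent. Averaging over the prior controls the score component of the noise under any feedback rule. Only the remainder, whose variance is $1-1/\mathcal I$, can be exploited.

### 4.2 Regret with Regular Noise

For a policy $\mu$, define its width in episode $k$ by
$$\omega_k(\mu)^2=\mathbb E_{w^*,\mu}\min\Big\{1,\sum_{h=1}^H\|\phi(s_h,a_h)\|^2_{A_k^{-1}}\Big\}.$$
The expectation is over one trajectory, with $w^*$ and $A_k$ fixed. The next lemma adapts the stopping argument of Kakade et al. (2020).

**Lemma 6.** *For all $w$ and $\mu$,*
$$|V^w_\mu-V^{w^*}_\mu|\le H\big(1+\sqrt L\,\|w-w^*\|_{A_k}\big)\,\omega_k(\mu).$$

*Proof.* Let $P^*$ and $P^w$ be the two trajectory laws, and write $\omega=\omega_k(\mu)$. Let $\tau$ be the first step at which the running sum in the definition of $\omega$ exceeds $1$. Let $P'$ use $w$ for transitions before step $\tau$, and $w^*$ from then on.

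Shifting the noise by $t$ costs relative entropy $\mathbb E[U(\epsilon-t)-U(\epsilon)]\le Lt^2/2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P^*,P')\le\tfrac12\sqrt L\,\|w-w^*\|_{A_k}\,\omega .$$
Moreover,
$$\mathrm{TV}(P',P^w)\le P'(\tau\le H)\le\omega^2+\mathrm{TV}(P^*,P').$$
Add the two bounds, and use $\omega\le1$ and the fact that returns lie in $[0,H]$. ∎

**Theorem 3.** *Let the noise be regular, and let $\alpha>\alpha^*$ and $\delta\in(0,1)$. There is a constant $C$, depending only on the noise, $d$, $\alpha$ and $\delta$, such that for every MDP with $d_s=1$ and all $\nu\ge1$, $K\ge1$ and $\Lambda\ge3$,*
$$\frac{\mathrm{BayesRegret}(T)}T\le\delta+\mathbb P(\mathcal E_K>\Lambda)+C\,\nu^{(d+2)/4}\,\log\Lambda\,\sqrt{\frac{\Lambda^{\alpha/\nu}}K}.$$

*Proof.* Apply Lemma 5 with $\delta/2$. Put $\beta^2=2\alpha\log\Lambda+C_0$ and $\mathcal D_k=\{w:\|w-\hat w_k\|_{A_k}\le\beta\}$.

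For the analysis, draw $w'$ from the exact posterior $p_k$, so that $w^*$, $w'$ and $w_k$ are independent given $\mathcal H_k$. Write $\mu'=\mu_{w'}$ and $\mu_k=\mu_{w_k}$. Since $w'$ and $w^*$ have the same law, the expected regret of episode $k$ equals $\mathbb E[V^{w'}_{\mu'}-V^{w^*}_{\mu_k}]$.

Optimality of $\mu_k$ gives $V^{w_k}_{\mu'}\le V^{w_k}_{\mu_k}$. By Lemma 6,
$$\begin{aligned}V^{w'}_{\mu'}-V^{w^*}_{\mu_k}&\le(V^{w'}_{\mu'}-V^{w^*}_{\mu'})+(V^{w^*}_{\mu'}-V^{w_k}_{\mu'})+(V^{w_k}_{\mu_k}-V^{w^*}_{\mu_k})\\&\le HY_k\big(\omega_k(\mu')+\omega_k(\mu_k)\big),\end{aligned}\tag{12}$$
where $Y_k=2+\sqrt L\,(\|w'-w^*\|_{A_k}+\|w_k-w^*\|_{A_k})$.

Let $\mathcal G_k$ be the event that $\mathcal E_{k-1}\le\Lambda$ and $w^*,w'\in\mathcal D_k$. Its complement has probability at most $\delta+\mathbb P(\mathcal E_K>\Lambda)$, and there we bound the left side of (12) by $H$. Since $\mathbb E\|w_k-\hat w_k\|^2_{A_k}=\nu d$,
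$$\mathbb E[Y_k^2\mathbf 1_{\mathcal G_k}]=O(\beta^2+\nu d)=O(\nu\log\Lambda).\tag{13}$$

By (8), on $\mathcal D_k$ the density $p_k$ is at most $\rho$ times the density of $\mathcal N(\hat w_k,\nu A_k^{-1})$, where
$$\rho=(L\nu)^{d/2}e^{\beta^2/(2\nu)}=O(\nu^{d/2}\Lambda^{\alpha/\nu}).$$
Conditioning on $(\mathcal H_k,w^*)$ and changing measure gives
$$\mathbb E[\omega_k(\mu')^2\mathbf 1_{\mathcal G_k}]\le\rho\,\mathbb E\big[\omega_k(\mu_k)^2\mathbf 1\{\mathcal E_{k-1}\le\Lambda\}\big].\tag{14}$$

Finally, the features $\phi_h$ actually seen in episode $k$ satisfy
$$\min\Big\{1,\sum_h\|\phi_h\|^2_{A_k^{-1}}\Big\}\le2\log\Big(1+\sum_h\|\phi_h\|^2_{A_k^{-1}}\Big)\le2\log\frac{\det A_{k+1}}{\det A_k}.$$
We telescope this over the episodes with $\mathcal E_k\le\Lambda$, and add one for the episode in which the energy crosses $\Lambda$. Thus
$$\sum_k\mathbb E\big[\omega_k(\mu_k)^2\mathbf 1\{\mathcal E_{k-1}\le\Lambda\}\big]\le1+2d\log(1+\Lambda).\tag{15}$$

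By Cauchy–Schwarz and (12)–(15), the events $\mathcal G_k$ contribute $O(H\sqrt{K\nu\rho}\,\log\Lambda)$ in total. Dividing by $T=KH$ completes the proof. ∎

### 4.3 The Exact Exponent

Fix the noise, $d$ and $\nu$. Let $K^*(\Lambda)$ be the supremum of those $K$ for which some MDP with a scalar state, and any episode length, satisfies
$$\mathbb P(\mathcal E_K>\Lambda)\le1/100\qquad\text{and}\qquad\mathrm{BayesRegret}(T)\ge T/20.$$

**Corollary 1.** *For every regular non-Gaussian noise law, every $d\ge2$ and every $\nu\ge1$,*
$$\lim_{\Lambda\to\infty}\frac{\log K^*(\Lambda)}{\log\Lambda}=\frac{d-1}{2\nu}\Big(1-\frac1{\mathcal I}\Big).$$

*Proof.* For the lower bound, apply Theorem 1 with $B=1$, $H=\lfloor\Lambda\rfloor$ and $\delta=1/100$, and let $\alpha\uparrow\alpha^*$. For the upper bound, Theorem 3 with $\delta=1/100$ gives $K^*(\Lambda)=O(\Lambda^{\alpha/\nu}\log^2\Lambda)$ for every $\alpha>\alpha^*$. ∎

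**Remark.** Suppose that only $\|\phi\|\le B$ is known. Then Theorem 3 applies with $\Lambda=KS$, where $S=HB^2$. Put $a=\alpha^*/\nu$. If $a<1$ and $\log B=o(H)$, the worst-case duration of linear regret lies between $S^{a-o(1)}$ and $S^{a/(1-a)+o(1)}$. We do not close the gap in this parametrization.

For $B=e^{cH}$, with $c$ as in Theorem 1, the two theorems do locate the inflation needed in fixed dimension. The failure time is superpolynomial in $H$ if $\nu=o(H/\log H)$, and polynomial if $\nu=H/\log H$.

## 5. Conclusion

The polynomial Bayesian regret guarantee for PSRL with Bayesian linear regression cannot be extended to any non-Gaussian sub-Gaussian noise law, symmetric or not. For scalar systems with regular noise, the duration of the failure has the exact exponent $(d-1)(1-1/\mathcal I)/(2\nu)$ in the feature energy.

These results concern the Gaussian sampler, so they do not conflict with guarantees for exact posteriors. Our examples are asymptotic in $H$ and use discontinuous features. We leave open whether the same failure occurs with the raw features $\phi(s,a)=(s,a)$.

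## References

- Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.
- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
- Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Hamidi, N. and Bayati, M. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- Huber, P. J. *Robust Statistics*. Wiley, 1981.
- Kagan, A. M., Linnik, Yu. V., and Rao, C. R. On a characterization of the normal law based on a property of the sample average. *Sankhyā A*, 27, 1965.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
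- Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.
- Nassiri-Toussi, K. and Ren, W. On the convergence of least squares estimates in white noise. *IEEE Transactions on Automatic Control*, 39, 1994.
- Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.
- Phan, M., Abbasi-Yadkori, Y., and Domke, J. Thompson sampling and approximate inference. *NeurIPS*, 2019.
- Phillips, P. C. B. and Magdalinos, T. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29, 2013.
- Port, S. C. and Stone, C. J. Fisher information and the Pitman estimator of a location parameter. *Annals of Statistics*, 2, 1974.
- Rootzén, H. and Sternby, J. Consistency in least-squares estimation: A Bayesian approach. *Automatica*, 20, 1984.
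- Sarkar, T. and Rakhlin, A. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
- Sternby, J. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 22, 1977.

## Appendix A. Proof of Lemma 1

Since $1/\mathcal I<1-\kappa_0$, the definition of $\mathcal I$ provides $g\in C_c^1$ with $\mathbb Eg'(\epsilon)=1$ and $\mathbb Eg(\epsilon)^2<1-\kappa_0$. Subtracting a constant from $g$, we may also assume $\mathbb Eg(\epsilon)=0$.

Choose $\theta\in(0,1)$ with $\theta+\mathbb Eg(\epsilon)^2<1-\kappa_0$, and put $G(x)=x-g(x)$. Then $G$ is $C^1$ and Lipschitz, and
$$\mathbb EG(\epsilon)=\mathbb EG'(\epsilon)=0.$$
The function $\Gamma(t)=\mathbb EG(\epsilon-t)$ is therefore Lipschitz with $\Gamma(0)=\Gamma'(0)=0$. In particular, $\Gamma(t)/t$ is bounded and tends to zero as $t\to0$.

We use one standard fact. If $X_l$ are centered i.i.d. variables of finite variance, then the variables $n^{-1}(\sum_{l\le n}X_l)^2$ are uniformly integrable. Indeed, they converge in law by the central limit theorem, and their means equal the mean of the limit.

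Let $\bar\epsilon$ be the average of the first $n_0$ noise variables, and put
$$R_n=\frac1{\sqrt n}\sum_{l>n_0}\big(G(\epsilon_l-\bar\epsilon)-G(\epsilon_l)\big).$$
Given $\bar\epsilon$, the summands are i.i.d. with mean $\Gamma(\bar\epsilon)$. Hence
$$\mathbb E[R_n^2\mid\bar\epsilon]\le\mathrm{Lip}(G)^2\,\bar\epsilon^{\,2}+n\,\Gamma(\bar\epsilon)^2 .$$
The first term has mean $O(1/n)$. The second is the product of the uniformly integrable variable $n\bar\epsilon^{\,2}$ and a bounded variable that tends to zero in probability. Thus $\mathbb ER_n^2\to0$.

Take $c_n=\mathbb ER_n$. Then
$$\xi=\frac1{\sqrt n}\sum_{l>n_0}G(\epsilon_l)+(R_n-\mathbb ER_n).$$
So $\mathbb E\xi=0$, and $\xi^2$ and $\zeta^2$ are uniformly integrable. Furthermore,
$$\zeta-\xi=\frac1{\sqrt n}\Big(\sum_{l\le n_0}\epsilon_l+\sum_{l>n_0}g(\epsilon_l)\Big)-(R_n-\mathbb ER_n).$$
It follows that
$$\mathbb E(\zeta-\xi)^2\to\theta+(1-\theta)\,\mathbb Eg(\epsilon)^2<1-\kappa_0 .$$
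Since $\mathbb E[2\xi\zeta-\xi^2]=1-\mathbb E(\zeta-\xi)^2$, the lemma holds for all sufficiently large $n$. ∎
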